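# Learning Smooth Random Utility Choice Models at the Rate of a Single Logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the statistical cost of unobserved heterogeneity in smooth, feature-based choice models. Each customer maximizes a random $s$-Hölder function of $d_x$ product attributes and $d_z$ customer attributes, plus Gumbel noise. The law of this function is arbitrary, except that its Hölder norm has tails of order $\exp(-t^q)$. Let $d=d_x+d_z$. If $q>d_x/s$, the minimax Kullback–Leibler risk from $T$ choices is of exact order $T^{-2s/(2s+d)}$, with constants independent of the assortment size. This is the rate of a single logit model with no heterogeneity. If $q<d_x/s$, the risk is at least $T^{-1/2-o(1)}$, so the threshold is sharp when $s>d/2$. For smooth, symmetric choice rules that need not maximize utility, the exponent instead tends to zero as assortments grow. Finally, for bounded Hölder norm and no customer attributes, $\epsilon^{-2d/(d+2s)+o(1)}$ logit classes are necessary and sufficient in the worst case for accuracy $\epsilon$ on all assortments.

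## 1. Introduction

Retailers and platforms use past transactions to predict which product a customer will select from an assortment. When products and customers are described by attributes, three flexible approaches are available. One can fit a single multinomial logit (MNL) model with a nonlinear utility, which rules out unobserved differences in taste. One can feed the whole assortment to a generic classifier, which gives up utility maximization. Or one can keep the random utility maximization (RUM) principle and learn an entire distribution over utility functions.

Aouad and Désir (2022) made the third approach practical with RUMnets, which are neural mixtures of logits. They proved universal approximation and a generalization bound of order $\kappa^{3/2}T^{-1/2}$ for $T$ observations of assortments of size $\kappa$. Their experiments led them to hypothesize that the RUM structure protects against the growth in input dimension that harms generic classifiers.

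Three questions remain. How much more data does a distribution over utility functions require than a single utility function? Does utility maximization provably remove the dependence on the size of the assortment? And how many latent classes are needed, a question raised by McFadden and Train (2000)?

**Preview of our results.** We study logit mixtures with $s$-Hölder utility functions of $d=d_x+d_z$ attributes. Our main result, Theorem 3, is that heterogeneity costs only a constant factor, provided that the Hölder norm has tails $\exp(-t^q)$ with $q>d_x/s$. The minimax rate is then $T^{-2s/(2s+d)}$. There is no logarithmic loss and no dependence on the assortment size, the assortment distribution, or the number of classes. For $q<d_x/s$, no estimator beats $T^{-1/2-o(1)}$. For smooth, symmetric rules without the RUM structure, no estimator beats $T^{-2s/(2s+\kappa d_x+d_z)}$ (Proposition 1).

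The reason is a compression property (Theorem 1). Consider a population whose utilities lie in a Hölder ball. Its choice probabilities on all assortments can be encoded, to relative accuracy $\epsilon$, with the same order of bits as one utility function. For such populations we also show that:

- without customer attributes, the worst-case number of latent classes is $\epsilon^{-2d/(d+2s)+o(1)}$ (Theorem 2);
- when $s>d/2$, likelihood maximization over smoothness-constrained RUMnets of unlimited size attains the optimal rate (Proposition 2);
- for every $s$, convex programs of polynomial size attain the rate up to an arbitrarily small loss in the exponent (Proposition 3).

**Directly related literature.** Most statistical guarantees for mixed logit models concern utilities that are linear in finitely many random coefficients (De Blasi et al. 2010, Hu et al. 2022, Wang et al. 2024). Li et al. (2026) obtain nearly parametric rates for binary choices with light-tailed linear coefficients. Our mixing distribution lives on an infinite-dimensional space. General entropy bounds for convex hulls of such sets stop at about $\epsilon^{-2}$ (Carl et al. 1999), which corresponds to the rate $T^{-1/2}$. Similarly, sampling yields approximations whose number of classes scales as $\epsilon^{-2}$ (Chierichetti et al. 2018, Aouad and Désir 2022). The bounds of Aouad and Désir concern norm-bounded networks, and their generalization bound allows misspecification, so our results do not subsume theirs.

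The closest technical work is that of Li and Zhang (2026). Improving on Cohen and DeVore (2016), they show that holomorphic maps preserve the decay exponent of Kolmogorov widths up to an arbitrarily small loss, and that some loss is unavoidable in general. Our Lemmas 1 and 2 are an explicit form of their localized dyadic expansion. Applied to the logit map, their theorem would give the bounded case of our rate up to a small power of $T$. The exact rate and the tail threshold require more: we exploit the convex geometry of the moments of the mixing distribution and track the dependence on the radius of the ball. Other borrowed tools are credited where they are used.

## 2. Smooth RUM Choice Models

### 2.1. The model

Products have attributes $x\in\mathcal X=[0,1]^{d_x}$ and customers have attributes $z\in\mathcal Z=[0,1]^{d_z}$, where $d_x\ge1$ and $d_z\ge0$. A *choice event* $(z,A)$ consists of a customer and a finite nonempty assortment $A\subset\mathcal X$ of any size. The customer draws a function $u:\mathcal X\times\mathcal Z\to\mathbb R$ from an unknown distribution, independently of the event. She maximizes $u(x,z)$ plus independent standard Gumbel shocks. The choice probabilities are
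$$\pi(x\mid z,A)=\mathbb E_u\big[\sigma_u(x\mid z,A)\big],\qquad \sigma_u(x\mid z,A)=\frac{e^{u(x,z)}}{\sum_{x'\in A}e^{u(x',z)}}.$$

Fix $s>0$ and let $s_0=\lceil s\rceil-1$. The Hölder norm $\|u\|_s$ is the largest of the sup norms of the partial derivatives of order at most $s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$. For $L\ge1$ and $q>0$, we consider three nested classes:

- $\mathcal S(L)$ consists of the single logits $\sigma_u$ with $\|u\|_s\le L$.
- $\mathcal M(L)$ consists of all mixtures with $\|u\|_s\le L$ almost surely.
- $\mathcal M_q(L)$ consists of all mixtures with $\Pr(\|u\|_s>tL)\le2^{-t^q}$ for all $t\ge1$.

Choice probabilities are small in large assortments, so we measure relative error:
$$\rho(\pi,\pi')=\sup_{z,\,A,\,x\in A}\left|\log\frac{\pi(x\mid z,A)}{\pi'(x\mid z,A)}\right|.$$
We have $\rho(\sigma_u,\sigma_{u'})\le2\|u-u'\|_\infty$. Hence finite mixtures are $\rho$-dense in $\mathcal M(L)$, and $e^{-2L}\le|A|\,\pi\le e^{2L}$ on this class. By Hoeffding's lemma, at every choice event,
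$$\mathrm{KL}(\pi\,\|\,\pi')\le\rho(\pi,\pi')^2/2.\tag{1}$$

### 2.2. Connection with related models

**DeepMNL and RUMnets.** The class $\mathcal S(L)$ is the nonparametric counterpart of an MNL model with a neural utility. A RUMnet is a uniform mixture of $K^2$ logits with utilities $N_U(x,N_{\epsilon_{k_1}}(x),z,N_{\nu_{k_2}}(z))$, where $k_1,k_2\in[K]$. We take its building blocks to be ReLU networks with bias terms.

**Gaussian heterogeneity.** By Fernique's theorem, every Gaussian field with $\|u\|_s<\infty$ almost surely yields a model in $\mathcal M_2(L)$ for some $L$. This includes normal random coefficients on finitely many smooth features.

**General RUM models.** Logit mixtures approximate the continuous RUM models of McFadden and Train (2000). The Gumbel term fixes the scale of utility. Without a scale, a bound on $\|u\|_s$ would carry no information, since shrinking $u$ does not change its maximizer.

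## 3. Compact Representation of Smooth RUM Models

Let $\mathcal N(\epsilon,\mathcal F)$ be the least number of closed $\rho$-balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$.

**Theorem 1.** *There are $c,C>0$, depending only on $s,d_x,d_z$, such that for all $L\ge1$ and $\epsilon>0$,*
$$\log\mathcal N(\epsilon,\mathcal M(L))\le\exp\!\big(CL^{d_x/s}\big)\,\epsilon^{-d/s}.$$
*Conversely, $\log\mathcal N(\epsilon,\mathcal S(L))\ge c\,\epsilon^{-d/s}$ for $\epsilon\le c$.*

The proof appears in Appendix A.2. Choice probabilities depend linearly on the moments of the multiscale coefficients of $u$. Encoding these moments one at a time is too expensive. However, each array of moments is an average of rank-one tensors. We show that this saves a power of the number of rows without costing a logarithm of the number of columns. The savings make the total cost summable over interactions of all orders.

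Next, let $K^*(\epsilon)$ be the least integer such that every $\pi\in\mathcal M(L)$ is within $\rho$-distance $\epsilon$ of a mixture of that many logits, with arbitrary weights and utilities.

**Theorem 2.** *For fixed $s,d_x,d_z,L$, as $\epsilon\to0$,*
$$\epsilon^{-\frac{2d_x}{d_x+2s}+o(1)}\le K^*(\epsilon)\le\epsilon^{-\frac{2d}{d+2s}-o(1)}.$$
*The upper bound uses only utilities with $\|u\|_s\le L$. The lower bound holds even for additive error $\epsilon$. The exponents coincide when $d_z=0$.*

The proof appears in Appendix A.3. The exponent is always below the sampling exponent 2. The lower bound applies to the $K^2$ classes of a RUMnet, whereas the upper bound uses trainable class weights.

## 4. The Statistical Price of Heterogeneity

### 4.1. Estimation framework

We observe $T$ independent triples $(y_t,z_t,A_t)$, where $(z_t,A_t)\sim\mathcal D$ and $y_t\sim\pi(\cdot\mid z_t,A_t)$. Both $\mathcal D$ and $\pi$ are unknown. The excess out-of-sample log-likelihood loss of an estimate $\hat\pi$ is
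$$\mathcal E(\hat\pi)=\mathbb E_{(z,A)\sim\mathcal D}\,\mathrm{KL}\big(\pi(\cdot\mid z,A)\,\|\,\hat\pi(\cdot\mid z,A)\big).$$
Let $R_T(\mathcal F)=\inf_{\hat\pi}\sup_{\mathcal D,\,\pi\in\mathcal F}\mathbb E\,\mathcal E(\hat\pi)$. We write $R_T(\mathcal F,\kappa)$ when $\mathcal D$ is restricted to assortments of size $\kappa$.

### 4.2. Minimax rates and a sharp tail threshold

**Theorem 3.** *Fix $s>0$, $L\ge1$ and $q>0$.*

*(i) If $q>d_x/s$, there are $c,C>0$, depending only on $s,d_x,d_z,L,q$, such that for all $T\ge1$ and $\kappa\ge2$,*
$$c\,T^{-\frac{2s}{2s+d}}\le R_T(\mathcal S(L),\kappa)\le R_T(\mathcal M_q(L))\le C\,T^{-\frac{2s}{2s+d}}.$$
*The upper bound is attained by an estimator that is itself a mixture of logits.*

*(ii) If $q<d_x/s$, then for every $\zeta>0$ and all large $T$, we have $R_T(\mathcal M_q(L))\ge T^{-1/2-\zeta}$. Assortments of size $O(\log T)$ suffice for this bound.*

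The proof appears in Appendices B.1 and B.2. Part (i) covers bounded heterogeneity for every $s$, and Gaussian heterogeneity when $s>d_x/2$. When $s>d/2$, the rate undergoes a phase transition at $q=d_x/s$. In that regime, the power $d_x/s$ in Theorem 1 cannot be lowered, since the proof of (i) would then contradict (ii).

For comparison, let $\mathcal F_\kappa$ consist of the rules on assortments $A=\{x_1,\dots,x_\kappa\}$ of the form
$$\pi(x_i\mid z,A)\propto\exp V(x_i,x_{-i},z),$$
where $V$ is symmetric in the competing products $x_{-i}$ and $\|V\|_s\le1$. These rules are smooth and, like those of Singh et al. (2024), invariant to the order of products.

**Proposition 1.** *For every $\kappa\ge2$, we have $R_T(\mathcal F_\kappa,\kappa)\ge c_\kappa T^{-2s/(2s+\kappa d_x+d_z)}$, with $c_\kappa>0$ independent of $T$.*

Thus symmetry and smoothness alone leave a curse of dimensionality in the assortment size. The random utility structure of Theorem 3(i) removes it.

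### 4.3. Likelihood maximization and convex training

**Proposition 2.** *Let $s>d/2$ and $\pi\in\mathcal M(L)$. Consider all RUMnets, of any $K$, depth and width, whose $K^2$ utilities are each within $1/T$ in sup norm of the ball $\{\|u\|_s\le L\}$. Let $\hat\pi$ minimize the average negative log-likelihood over this family to within $1/T$. Then $\mathcal E(\hat\pi)\le CT^{-2s/(2s+d)}$ with probability at least $1-4\exp(-T^{d/(2s+d)})$, where $C$ depends only on $s,d_x,d_z,L$.*

Under this smoothness constraint, the number of classes needs no regularization.

**Proposition 3.** *Fix $s,d_x,d_z,L$ and $\zeta>0$. There is an estimator with $\mathbb E\,\mathcal E(\hat\pi)\le CT^{-2s/(2s+d)+\zeta}$ for all $\mathcal D$ and all $\pi\in\mathcal M(L)$. Training and each prediction use at most $T$ convex quadratic programs. Their size and the remaining work are polynomial in $T$ and the largest assortment size. The estimate need not be a RUM model.*

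Propositions 1–3 are proved in Appendices B.2–B.4.

## 5. Conclusion

For logit mixtures with smooth utilities and sufficiently light tails, an arbitrary population can be learned at the same rate as one representative customer, on assortments of any size. The constants can be large, as the dependence on $L$ in Theorem 1 indicates. We have not settled the boundary case $q=d_x/s$, the exponent in Theorem 2 when $d_z>0$, or the case of an unknown noise law. It also remains open whether a polynomial-time method can attain the optimal rate while returning a RUM model.

## Appendix A. Proofs of Section 3

### A.1. Preliminary results

We use two standard facts on the cube $[0,1]^d$.

*Interpolation.* Let $I_l$ be tensor-product Lagrange interpolation of degree $s_0$ on each dyadic cube of side $2^{-l}$. It has $(s_0+1)^d2^{ld}$ nodes. The absolute values of its basis functions sum to at most $C$ at each point, and $\|f-I_lf\|_\infty\le C2^{-ls}\|f\|_s$.

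*Bumps.* A fixed box contains $n$ disjoint cubes of side of order $n^{-1/d}$. Given $t_1,\dots,t_n\in[-\tau,\tau]$, there is a smooth function supported in these cubes that equals $t_i$ near the center of cube $i$ and has Hölder norm at most $C\tau n^{s/d}$.

In this subsection $d_z=0$, and we write $\alpha=s/d$. Fix $\eta\in(0,\alpha/2]$ and an integer $j_0\ge1$ with
$$\sum_{j\ge j_0}2^{-\eta j}\le\tfrac14.\tag{2}$$
In Appendices A.1 and A.2, constants may depend on $s$, the dimensions and $\eta$, but not on $L$.

**Lemma 1.** *There are an integer $\Lambda\in[L^{1/\alpha},CL^{1/\alpha}]$, a set $\mathcal G$ of at most $e^{C\Lambda}$ piecewise polynomials, and piecewise polynomials $\phi_{j,k}$ with $\sum_k|\phi_{j,k}|\le1$ for each $j$, such that every $u$ with $\|u\|_s\le L$ can be written as*
$$u=g+\sum_{j\ge j_0}2^{-\alpha j}\sum_{k=1}^{\Lambda2^j}\xi_{j,k}\phi_{j,k},\qquad g\in\mathcal G,\quad|\xi_{j,k}|\le1.$$

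*Proof.* For $\delta\in(0,1)$, let $l$ be minimal with $L2^{-ls}\le\delta$, and put $\Lambda=(s_0+1)^d2^{ld}$. The Hölder ball has a sup-norm $\delta$-net of log-cardinality at most $C(L/\delta)^{d/s}\le C\Lambda$ (Kolmogorov and Tikhomirov 1959). If $f$ is a net point within $\delta$ of $u$, then
$$u=I_lf+I_l(u-f)+\sum_{i\ge1}(I_{l+i}-I_{l+i-1})u.$$
Set $g=I_lf$ and number the remaining terms $i=0,1,\dots$. Term $i$ is a piecewise polynomial at level $l+i$ with sup norm at most $C\delta2^{-is}$. In the rescaled Lagrange basis, it equals $C_1\delta2^{-is}\sum_{k\le\Lambda2^{di}}\xi_k\phi_k$, where $|\xi_k|\le1$, $\sum_k|\phi_k|\le1$, and $C_1\ge1$ depends only on $s,d$. Take $\delta=2^{-\alpha j_0}/C_1$, give this term the index $j=j_0+di$, and pad all unused indices with zeros. ∎

Fix one such representation for each $u$, and call $g$ its *center*. Let $\mathcal M_g$ be the set of finite mixtures of logits whose utilities have center $g$.

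A *type* is a tuple $\mathbf j=(j_1,\dots,j_m)$ with $m\ge0$ and all $j_i\ge j_0$. Its weight is $|\mathbf j|=\sum_ij_i$. In sums over types, $m$ denotes the length of $\mathbf j$. A mixture in $\mathcal M_g$ has moment tensors
$$\Theta_{\mathbf j}[\mathbf k]=\mathbb E\big[\xi_{j_1,k_1}\cdots\xi_{j_m,k_m}\big].$$
By (2), $\sum_{\mathbf j}2^{m-\eta|\mathbf j|}\le2$. Hence
$$\sum_{|\mathbf j|>J}2^{m-\alpha|\mathbf j|}\le2\cdot2^{-(\alpha-\eta)J}.\tag{3}$$

Give the variable $\xi_{j,k}$ weight $j$. Evaluating the generating function of monomials at $2^{-(1+\gamma)}$ shows that, for any $\gamma>0$, the number of distinct monomials of weight at most $r$ is at most
$$2^{(1+\gamma)r}\prod_{j\ge1}\big(1-2^{-(1+\gamma)j}\big)^{-\Lambda2^j}\le e^{C_\gamma\Lambda}\,2^{(1+\gamma)r}.\tag{4}$$

**Lemma 2.** *There are coefficients $B^g_{\mathbf j,\mathbf k}(x,A)$, with $\sum_{\mathbf k}|B^g_{\mathbf j,\mathbf k}(x,A)|\le2^m$, such that every $\pi\in\mathcal M_g$ satisfies*
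$$\frac{\pi(x\mid A)}{\sigma_g(x\mid A)}=\sum_{\mathbf j}2^{-\alpha|\mathbf j|}\sum_{\mathbf k}B^g_{\mathbf j,\mathbf k}(x,A)\,\Theta_{\mathbf j}[\mathbf k].\tag{5}$$
*Consequently, for $\pi,\pi'\in\mathcal M_g$,*
$$\rho(\pi,\pi')\le2\sum_{\mathbf j}2^{m-\alpha|\mathbf j|}\,\|\Theta_{\mathbf j}-\Theta'_{\mathbf j}\|_\infty,\tag{6}$$
*where $\|\cdot\|_\infty$ is the largest absolute entry.*

*Proof.* Let $v=u-g$, so that $\|v\|_\infty\le1/4$. Write $\langle f\rangle=\sum_{x'\in A}\sigma_g(x'\mid A)f(x')$. Then
$$\frac{\sigma_u(x\mid A)}{\sigma_g(x\mid A)}=\frac{e^{v(x)}}{1+\langle e^v-1\rangle}=\sum_{b\ge0}(-1)^b\sum_{\substack{m_0\ge0\\ m_1,\dots,m_b\ge1}}\frac{v(x)^{m_0}}{m_0!}\prod_{i=1}^b\frac{\langle v^{m_i}\rangle}{m_i!}.$$
Exactly $2^m$ tuples $(m_0,\dots,m_b)$ have sum $m$. Each contributes an average of products $v(x_1)\cdots v(x_m)$, multiplied by a number in $[-1,1]$. The part of degree $m$ is therefore $\int v^{\otimes m}\,d\lambda_m$. Here $\lambda_m$ is a signed measure on $A^m$, independent of $v$, with total variation at most $2^m$.

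Define $B^g_{\mathbf j,\mathbf k}=\int\bigotimes_i\phi_{j_i,k_i}\,d\lambda_m$. The bound on these coefficients follows from $\sum_k|\phi_{j,k}|\le1$. Substituting Lemma 1 and taking expectations gives (5), and all series converge absolutely by (2). Since $\pi/\sigma_g\ge e^{-1/2}>1/2$, inequality (6) follows. ∎

The essential feature of the next bound is that it contains no factor $\log N$.

**Lemma 3.** *Let $\mathcal K$ be the convex hull of at most $2^{mN}$ rank-one $D\times N$ matrices with entries $\pm1$, where $m\ge1$. For $0<\delta\le1$, the set $\mathcal K$ has an entrywise $\delta$-net of log-cardinality at most $CmN\delta^{-2}\log(2D)$, with $C$ absolute.*

*Proof.* Suppose first that $N<D^2$. We use Maurey's sampling argument. By Hoeffding's inequality, each point of $\mathcal K$ is entrywise within $\delta$ of an average of $k=O(\delta^{-2}\log(2DN))$ generators. There are at most $2^{mNk}$ such averages, and $\log(2DN)\le3\log(2D)$.

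Now suppose that $N\ge D^2$. Write $\Theta\in\mathcal K$ as $\mathbb E[ab^\top]$, with random sign vectors $a$ and $b$. Expand $a_1,\dots,a_D$ in an orthonormal basis of their span in $L^2$. This gives $\Theta=UV$, where $U$ is $D\times D$, and the rows of $U$ and the columns of $V$ lie in the Euclidean unit ball $B_2^D$.

Round each row of $U$ to a Euclidean $\delta/2$-net of $B_2^D$. There are at most $(5/\delta)^{D^2}$ possible results $U'$, and $\|UV-U'V\|_\infty\le\delta/2$.

The dual Sudakov inequality (Pajor and Tomczak-Jaegermann 1986) states that, for any seminorm, $B_2^D$ has a $\delta$-net of log-cardinality at most $C(\mathbb E\|G\|/\delta)^2$, where $G$ is standard Gaussian. For the seminorm $\|y\|=\|U'y\|_\infty$, we have $\mathbb E\|G\|\le\sqrt{2\log(2D)}$. Round each column of $V$ to a $\delta/2$-net for this seminorm. The total log-cardinality is at most $D^2\log(5/\delta)+CN\delta^{-2}\log(2D)$, which suffices because $D^2\le N$. ∎

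### A.2. Proof of Theorem 1

For the upper bound, it suffices to cover finite mixtures and to treat $\epsilon\le1$. Indeed, one ball suffices when $\epsilon\ge4L$, and the intermediate range costs a factor $(4L)^{d/s}$. Steps 1–3 assume $d_z=0$. Set
$$\gamma=\min\Big\{\frac14,\frac1{12\alpha}\Big\},\qquad\beta=\frac{\gamma^2}2,\qquad\eta=\beta\min\{1,\alpha\}.$$

**Step 1: One moment tensor.** Fix a center $g$ and a nonempty type $\mathbf j$ of weight $n$. Single out its first largest entry, and let $r$ be the sum of the other entries. View $\Theta_{\mathbf j}$ as a matrix whose $N=\Lambda2^{n-r}$ columns correspond to the selected position. Rows that correspond to the same monomial are identical, so we keep one of each. By (4), $D\le e^{C\Lambda}2^{(1+\gamma)r}$ rows remain.

By multilinearity, $\Theta_{\mathbf j}$ lies in the convex hull of the tensor products of $m$ sign vectors, each of length at most $N$. Lemma 3 therefore applies to the reduced matrix. Rounding each entry gives a second bound, $DN\log(2/\delta)$. Take the geometric mean of the two bounds, with weight $2\gamma$ on the first. Since $4\gamma\le1/(3\alpha)$, the possible values of $\Theta_{\mathbf j}$ have a $\delta$-net of log-cardinality
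$$h_{\mathbf j}(\delta)\le CmND^{1-\gamma}\delta^{-1/(2\alpha)}\le e^{C\Lambda}\,m\,2^{n-2\beta r}\,\delta^{-1/(2\alpha)}.$$
For $\delta=1$, the zero tensor alone is a net, so we take $h_{\mathbf j}(1)=0$.

**Step 2: Allocating precision.** Fix $J\ge0$. For each type, put $t=n-\beta r-J$ and $\delta_{\mathbf j}=\min\{1,2^{3\alpha t/2}\}$. Only finitely many types have $t<0$. Considering the two signs of $t$ separately gives
$$2^{m-\alpha n}\delta_{\mathbf j}\le2^{-\alpha J}\,2^{m-\eta r}\,2^{-\alpha|t|/2},\qquad h_{\mathbf j}(\delta_{\mathbf j})\le e^{C\Lambda}2^J\,2^{m-\eta r}\,2^{-|t|/4}.$$
Sum first over the value of the selected entry, keeping its position and the other entries fixed. Then $r$ is fixed and $t$ moves in unit steps, so the last factors have bounded sums. By (2), the remaining sum is at most
$$\sum_{m\ge1}m2^m\Big(\sum_{j\ge j_0}2^{-\eta j}\Big)^{m-1}\le8.$$
Group together the mixtures whose tensors round to the same net points. By (6), this partitions $\mathcal M_g$ into at most $\exp(e^{C\Lambda}2^J)$ sets of diameter $C2^{-\alpha J}$. Hence $\log\mathcal N(\epsilon,\mathcal M_g)\le e^{C\Lambda}\epsilon^{-1/\alpha}$.

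**Step 3: Combining the centers.** Write $\pi=\sum_gp_g\pi_g$ with $\pi_g\in\mathcal M_g$. Replacing every $\pi_g$ by an $\epsilon$-approximation moves $\pi$ by at most $\epsilon$. So does replacing $p$ by a probability vector within $\epsilon e^{-4L}$ in $\ell_1$. Thus
$$\log\mathcal N(2\epsilon,\mathcal M(L))\le|\mathcal G|\Big(e^{C\Lambda}\epsilon^{-1/\alpha}+\log(3e^{4L}/\epsilon)\Big)\le e^{C'\Lambda}\epsilon^{-1/\alpha}.$$
This proves the upper bound when $d_z=0$.

**Step 4: Customer attributes.** Partition $\mathcal Z$ into cubes of side $\lambda=1/\lceil L^{1/\min\{s,1\}}\rceil$. On a cube with corner $z_0$, write $z=z_0+\lambda y$. The functions $v_x(y)=u(x,z)-u(x,z_0)$ have Hölder norm at most $C$ on $[0,1]^{d_z}$, and
$$\frac{\sigma_u(x\mid z,A)}{\sigma_u(x\mid z_0,A)}=\frac{e^{v_x(y)}}{\sum_{x'\in A}\sigma_u(x'\mid z_0,A)\,e^{v_{x'}(y)}}.$$
The ratio $\pi(x\mid z,A)/\pi(x\mid z_0,A)$ is a convex combination of these functions, with weights independent of $y$. Hölder bounds are stable under convex combinations, products, and composition with smooth functions on compact intervals. The logarithm of this ratio therefore has Hölder norm at most $C$ in $y$, uniformly in $\pi,x,A$.

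Interpolate it on each cube at the least level $l$ with $2^{-ls}\le\epsilon$. For the resulting set of nodes $Z_\epsilon$,
$$\rho(\pi,\pi')\le C\max_{z\in Z_\epsilon}\rho(\pi_z,\pi'_z)+C\epsilon,\qquad|Z_\epsilon|\le C\lambda^{-d_z}\epsilon^{-d_z/s}.$$
Here $\pi_z$ is the model for the fixed customer $z$, to which Step 3 applies in dimension $d_x$. Covering each $\pi_z$ separately has total log-cardinality at most $|Z_\epsilon|\exp(CL^{d_x/s})\epsilon^{-d_x/s}$. The factor $\lambda^{-d_z}$ is polynomial in $L$ and is absorbed by the exponential.

**Step 5: The converse.** Place $n$ bumps of heights $\pm\tau$, with $\tau=cn^{-s/d}$, in the half of $\mathcal X\times\mathcal Z$ where the first product attribute exceeds $1/2$. Pair a product at the center of a bump with a product in the other half. Changing the sign of that bump changes the log-odds by $2\tau$. The resulting $2^n$ logits are thus $\tau$-separated in $\rho$. ∎

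### A.3. Proof of Theorem 2

From now on, constants may also depend on $L$.

**Step 1: Upper bound.** Regard $(x,z)$ as a product in $[0,1]^d$, and the event $(z,A)$ as the assortment $A\times\{z\}$. We may then assume $d_z=0$. Since $|\mathcal G|$ is a constant, it suffices to sparsify one mixture in $\mathcal M_g$.

We remove atoms by partial coloring, as in Matoušek (1996). The theorem of Lovett and Meka (2015), with a compactness argument, states the following. If $w_i\in\mathbb R^{S'}$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le S'/16$, then some $\chi\in[-1,1]^{S'}$ has at least $S'/2$ coordinates equal to $\pm1$ and satisfies $|\langle\chi,w_i\rangle|\le\lambda_i\|w_i\|_2$ for all $i$.

Let $J\ge1$ and $J'=(1+1/\alpha)J$. By (4), there are at most $n_J=\lceil C2^{(1+\eta)J}\rceil$ monomials of weight at most $J$, where $C\ge1$. Suppose the mixture has $S>64n_J$ atoms. Its $S'=\lceil S/2\rceil$ lightest atoms have masses $p_a\le2/S$. To each monomial $Q$ of weight at most $J'$, associate the vector $(p_aQ(a))_a$ over these atoms. Its norm is at most $2/\sqrt S$.

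Use threshold $0$ for weights at most $J$, and threshold $\lambda=4\sqrt{\log n_{J'}}$ for the others. The hypothesis holds because $n_J+1\le S'/16$. After possibly negating $\chi$, at least $S/8$ of its coordinates equal $-1$. Replacing $p_a$ by $p_a(1+\chi_a)$ removes these atoms. It preserves the total mass and all moments of weight at most $J$. It changes the other moments of weight at most $J'$ by at most $2\lambda/\sqrt S$.

Repeat until $S\le64n_J$. The changes are dominated by a geometric series with sum at most $C\sqrt J\,2^{-J/2}$. By (3) and (6), the total error is at most
$$C\sqrt J\,2^{-J/2}\,2^{-(\alpha-\eta)J}+C2^{-(\alpha-\eta)J'}\le C'\sqrt J\,2^{-(\alpha+1/2-\eta)J}.$$
We used $O(2^{(1+\eta)J})$ atoms. Since $\eta$ is arbitrarily small and $1/(\alpha+1/2)=2d/(d+2s)$, the upper bound follows.

**Step 2: A family of hard instances.** The following lemma will also be used for Theorem 3(ii).

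**Lemma 4.** *Let $m\ge2$, $N\ge1$, $0<\tau\le1/2$, and $\Delta=(\tau/(2e))^m(3N)^{-(m-1)/2}$. There are a number $a$ and $N^m$ assortments $A_{\mathbf k}$ of size $m+1$, all containing a product $x_0$, with the following property. For any numbers $|b_{\mathbf k}|\le\Delta$, some finite logit mixture chooses $x_0$ from each $A_{\mathbf k}$ with probability $a+b_{\mathbf k}$, and chooses the other $m$ products with equal probabilities. Its utilities do not depend on $z$ and satisfy $\|u\|_s\le C\tau(mN)^{s/d_x}$, where $C$ depends only on $s,d_x$.*

*Proof.* Take $mN+1$ bump centers $x_0$ and $x_{i,k}$, with $i\in[m]$ and $k\in[N]$. For sign vectors $\xi_1,\dots,\xi_m\in\{\pm1\}^N$, choose $u$ with $u(x_0)=0$ and $e^{u(x_{i,k})}=1+\tau\xi_{i,k}$. For $A_{\mathbf k}=\{x_0,x_{1,k_1},\dots,x_{m,k_m}\}$,
$$\sigma_u(x_0\mid A_{\mathbf k})=\int_0^\infty e^{-(m+1)t}\prod_{i=1}^m\big(\cosh\tau t-\xi_{i,k_i}\sinh\tau t\big)\,dt.$$
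Multiply the vectors $\xi_i$ by random signs, uniform subject to having product one. Only two terms of the expanded product survive averaging. The probability of $x_0$ becomes $a+a'\prod_i\xi_{i,k_i}$, where $a,a'$ depend only on $m,\tau$, and
$$|a'|=\int_0^\infty e^{-(m+1)t}\sinh^m(\tau t)\,dt\ge\frac{\tau^m\,m!}{(m+1)^{m+1}}\ge\Big(\frac\tau{2e}\Big)^m.$$
The randomized signs within $A_{\mathbf k}$ are exchangeable, so the other products have equal probabilities.

It remains to show that the convex hull of the tensors $\xi_1\otimes\dots\otimes\xi_m$ contains the cube of radius $(3N)^{-(m-1)/2}$. We use Littlewood's classical mixed-norm argument. Given a tensor $W$, take independent uniform $\xi_1,\dots,\xi_{m-1}$, and let $Z_k=\langle W[\cdot,k],\xi_1\otimes\dots\otimes\xi_{m-1}\rangle$. Iterating the fourth-moment bound for Rademacher sums gives $\mathbb EZ_k^4\le3^{m-1}(\mathbb EZ_k^2)^2$. By Hölder's inequality,
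$$\mathbb E|Z_k|\ge3^{-(m-1)/2}\|W[\cdot,k]\|_2\ge(3N)^{-(m-1)/2}\|W[\cdot,k]\|_1.$$
Choosing $\xi_{m,k}$ to be the sign of $Z_k$ yields $\max_\xi\langle W,\xi_1\otimes\dots\otimes\xi_m\rangle\ge(3N)^{-(m-1)/2}\|W\|_1$. The inclusion follows by separation. ∎

**Step 3: Lower bound.** Fix $m$, and take $\tau=c_mN^{-s/d_x}$ so that these mixtures lie in $\mathcal M(L)$. Let $n=N^m$ and fix a customer. Suppose that $K$ classes suffice for additive error below $\Delta$. Then $K$-class models realize all $2^n$ sign patterns of $(\pi(x_0\mid A_{\mathbf k})-a)_{\mathbf k}$.

On these products, such a model has $P=K(mN+2)$ parameters: the class weights and the exponentiated utilities. After clearing positive denominators, each sign is that of a polynomial of degree at most $K+1\le P$.

By Warren (1968), $n\ge P$ polynomials of degree at most $D$ in $P$ variables have at most $(4eDn/P)^P$ strict sign patterns. Thus either $P>n$ or $2^n\le(4en)^P$. In both cases $K\ge c_mN^{m-1}/\log N$ for $N\ge2$. Since $\Delta$ is a constant multiple of $N^{-ms/d_x-(m-1)/2}$,
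$$\liminf_{\epsilon\to0}\frac{\log K^*(\epsilon)}{\log(1/\epsilon)}\ge\frac{m-1}{ms/d_x+(m-1)/2}.$$
Letting $m\to\infty$ completes the proof. ∎

## Appendix B. Proofs of Section 4

### B.1. Upper bound in Theorem 3(i)

**Step 1: Slicing the population.** Sort the population by $\|u\|_s$, breaking ties at random. The slice between quantiles $1-2^{1-l}$ and $1-2^{-l}$ has norm at most $L_l=Ll^{1/q}$. Hence
$$\pi=\sum_{l\ge1}2^{-l}\pi_l,\qquad\pi_l\in\mathcal M(L_l).$$
Let $\epsilon_l=(2^l/T)^{s/(2s+d)}$, and take a minimal $\epsilon_l$-net of each $\mathcal M(L_l)$. Let $\mathcal P$ consist of all mixtures $\sum_l2^{-l}\pi'_l$ of net points. This set is finite, because $\epsilon_l\ge4L_l$ for large $l$.

By (1) and joint convexity, some $\pi^*\in\mathcal P$ satisfies $\mathrm{KL}(\pi\|\pi^*)\le\Gamma:=\sum_l2^{-l}\epsilon_l^2$ at every choice event. Theorem 1 gives
$$\log|\mathcal P|+T\Gamma\le\sum_{l\ge1}\Big(e^{Cl^{d_x/(qs)}}+1\Big)\big(T2^{-l}\big)^{\frac d{2s+d}}\le C'T^{\frac d{2s+d}}.$$
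The series converges because $d_x/(qs)<1$.

**Step 2: Aggregation.** We follow Yang and Barron (1999). Put a uniform prior on $\mathcal P$, and let $\hat\pi_t$ be the posterior mean after $t-1$ observations. Then
$$\prod_t\hat\pi_t(y_t\mid z_t,A_t)\ge|\mathcal P|^{-1}\prod_t\pi^*(y_t\mid z_t,A_t).$$
Taking logarithms and expectations gives $\sum_{t=1}^T\mathbb E\,\mathcal E(\hat\pi_t)\le\log|\mathcal P|+T\Gamma$. By convexity, the logit mixture $\hat\pi=T^{-1}\sum_t\hat\pi_t$ has the claimed risk. ∎

### B.2. Lower bounds in Theorem 3 and Proposition 1

Write $H^2(p,p')=\sum_x(\sqrt{p_x}-\sqrt{p'_x})^2$. We use the following form of Assouad's lemma.

**Lemma 5.** *Consider $n$ distinct choice events and models $\pi_\omega$, for $\omega\in\{\pm1\}^n$. Suppose the choice distribution at event $i$ is $p_i^{\omega_i}$, where $H^2(p_i^+,p_i^-)=h^2$ and $2Th^2\le n$. If $\mathcal D$ is uniform on these events, every estimator has $\mathbb E\,\mathcal E(\hat\pi)\ge h^2/16$ for some $\omega$.*

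*Proof.* If $\omega$ and $\omega'$ differ only at $i$, their sample laws have Hellinger affinity $(1-h^2/(2n))^T$. Their overlap is at least half the square of this affinity, hence at least $1/4$. For any prediction $p$ at event $i$,
$$\mathrm{KL}(p_i^+\|p)+\mathrm{KL}(p_i^-\|p)\ge H^2(p_i^+,p)+H^2(p_i^-,p)\ge h^2/2.$$
The average of the two expected losses at event $i$ is thus at least $h^2/16$. Now average over $i$ and $\omega$. ∎

**Lower bound in Theorem 3(i).** Use the bumps of Appendix A.2, Step 5, with $n=\lceil T^{d/(2s+d)}\rceil$ and $\tau=cn^{-s/d}$. Event $i$ has the customer at the center of bump $i$. It offers $\lfloor\kappa/2\rfloor$ products in the flat part of that bump, and its other products have utility zero. Then $h^2$ lies between two absolute multiples of $\tau^2$, for every $\kappa\ge2$. Lemma 5 applies when $c$ is small and gives the claim.

**Proof of Theorem 3(ii).** Fix $N\ge2$ and apply Lemma 4 with $\tau=1/2$. The utilities have norm at most $R=C(mN)^{s/d_x}$. Give this mixture mass $p=2^{-R^q}$, and put the remaining mass on $u=0$. The result belongs to $\mathcal M_q(L)$. Since $qs<d_x$, we have $p=2^{-o(m)}$.

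Fix a customer and take $b_{\mathbf k}=\omega_{\mathbf k}b$. The choice distribution on $A_{\mathbf k}$ depends only on $\omega_{\mathbf k}$. As $b$ moves from $0$ to $\Delta$, the quantity $h^2$ moves continuously from zero to at least
$$(2p\Delta)^2\ge2^{-o(m)}(48e^2N)^{-m}.$$
Since $48e^2<400$, for large $m$ we can arrange $h^2=(400N)^{-m}$.

Choose the least $m$ with $(400N^2)^m\ge2T$, so that $m=O(\log T)$. Lemma 5 with $n=N^m$ gives a risk of at least
$$c_N\,T^{-\log(400N)/\log(400N^2)}.$$
The ratio of logarithms tends to $1/2$ as $N\to\infty$, which proves the claim.

**Proof of Proposition 1.** Let $d'=\kappa d_x+d_z$, and take disjoint boxes $Q_1,\dots,Q_\kappa\subset\mathcal X$. Place $n=\lceil T^{d'/(2s+d')}\rceil$ bumps of heights $\pm\tau$ in $Q_1\times\dots\times Q_\kappa\times\mathcal Z$, where $\tau=c_\kappa n^{-s/d'}$. Define $V$ by summing over permutations of the last $\kappa-1$ products. For small $c_\kappa$, we have $\|V\|_s\le1$.

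At the event given by a bump center, the product in $Q_1$ has score $\pm\tau$, and all other products have score zero. Thus $h^2$ is of order $\tau^2$, with constants depending on $\kappa$. Lemma 5 gives the claim. ∎

### B.3. Proof of Proposition 2

Uniform finite mixtures are $\rho$-dense in $\mathcal M(L)$. Each one, with utilities $u_1,\dots,u_K$, is a limit of RUMnets in the stated family. To see this, set $N_{\nu_k}\equiv k$, and let $N_U$ uniformly approximate a continuous function that equals $u_k(x,z)$ when its last argument is $k$. The empirical loss of $\hat\pi$ therefore exceeds that of $\pi$ by at most $1/T$.

Replacing the utilities of $\hat\pi$ by nearby points of the Hölder ball gives $\tilde\pi\in\mathcal M(L)$ with $\rho(\hat\pi,\tilde\pi)\le2/T$. Its likelihood ratio against $\pi$ is at least $e^{-3}$.

We apply Theorem 1 of Wong and Shen (1995) to the joint laws of $(y,z,A)$. It provides absolute constants $c_1,\dots,c_4>0$ with the following property. Suppose the Hellinger bracketing entropy $\mathcal H$ of a class satisfies
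$$\int_0^{\sqrt2\epsilon}\mathcal H(t/c_3)^{1/2}\,dt\le c_4\sqrt T\epsilon^2.$$
Then, with probability at least $1-4e^{-c_2T\epsilon^2}$, every member with likelihood ratio at least $e^{-c_1T\epsilon^2}$ is within Hellinger distance $\epsilon$ of the truth.

A $\rho$-ball of radius $t\le1$ around $\pi'$ lies in the bracket $[e^{-t}\pi',e^t\pi']$, which has Hellinger size $O(t)$. The whole class lies in $[0,e^{2L}/|A|]$. Theorem 1 therefore gives $\mathcal H(t)\le Ct^{-d/s}$, for every $\mathcal D$.

Since $s>d/2$, the integral condition holds for $\epsilon=C'T^{-s/(2s+d)}$ with $C'$ large. With the stated probability, $\tilde\pi$ is within Hellinger distance $\epsilon$ of $\pi$, and so $\hat\pi$ is within $O(\epsilon)$. Finally, $\pi/\hat\pi\le e^{4L+2}$, so the KL divergence is at most a constant times the squared Hellinger distance. ∎

### B.4. Proof of Proposition 3

**Step 1: Linear features.** Regard $(x,z)$ as a product, as in Appendix A.3. Approximate $\pi$ by a finite mixture $\sum_gp_g\pi_g$. For each center, multiply (5) by $|A|p_g\sigma_g$, truncate at weight $J$, and collect equal monomials. By (3) and (4), this gives a feature vector $\psi(x,z,A)\in\mathbb R^n$, independent of $\pi$, and a vector $\theta^*\in[-1,1]^n$ such that
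$$n\le C2^{(1+\eta)J},\qquad\|\psi\|_1\le C,\qquad\big|\,|A|\pi-\langle\theta^*,\psi\rangle\big|\le\epsilon:=C2^{-(\alpha-\eta)J}.$$
The formula in the proof of Lemma 2 computes $\psi$ in $2^{O(J)}|A|$ operations.

Subtract from $\psi$ its average over $x\in A$, and put $F_\theta=1+\langle\theta,\psi\rangle$. Then $F_\theta/|A|$ sums to one over $A$, and $F_{\theta^*}$ is within $2\epsilon$ of $|A|\pi$. Let $b=2e^{2L}$. For $J$ larger than a constant, the polyhedron
$$\mathcal K(z,A)=\{\theta:\ 1/b\le F_\theta(x,z,A)\le b\ \text{ for all }x\in A\}$$
contains $\theta^*$ at every event. By (1), $\mathrm{KL}(\pi\,\|\,F_{\theta^*}/|A|)\le C\epsilon^2$.

**Step 2: Training.** We use the online Newton step of Hazan et al. (2007), with event-dependent constraints as in Luo et al. (2016). Start from $H_0=I$ and $\theta_1'=0$. In round $t$, let $\theta_t$ be the projection of $\theta'_t$ onto $\mathcal K(z_t,A_t)$ in the $H_{t-1}$-norm, and predict $F_{\theta_t}/|A_t|$. Applying the same rule to an arbitrary event defines $\hat\pi_t$. After observing $y_t$, set
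$$\nabla_t=-\frac{\psi(y_t)}{F_{\theta_t}(y_t)},\qquad H_t=H_{t-1}+b^{-4}\nabla_t\nabla_t^\top,\qquad\theta'_{t+1}=\theta_t-H_t^{-1}\nabla_t.$$

Let $r_t=\langle\nabla_t,\theta_t-\theta^*\rangle$. Then $1+r_t=F_{\theta^*}(y_t)/F_{\theta_t}(y_t)\le b^2$. The excess loss over $\theta^*$ in round $t$ is therefore $\log(1+r_t)\le r_t-b^{-4}r_t^2/2$. Projection does not increase the distance to $\theta^*$, so
$$\|\theta'_{t+1}-\theta^*\|_{H_t}^2\le\|\theta'_t-\theta^*\|_{H_{t-1}}^2+b^{-4}r_t^2-2r_t+\nabla_t^\top H_t^{-1}\nabla_t.$$
Moreover, $b^{-4}\nabla_t^\top H_t^{-1}\nabla_t\le\log(\det H_t/\det H_{t-1})$. Summing over $t$, the total excess loss is at most
$$\tfrac12\big(\|\theta^*\|_2^2+b^4\log\det H_T\big)\le Cn\log(2T).$$

By convexity, $\hat\pi=T^{-1}\sum_t\hat\pi_t$ satisfies
$$\mathbb E\,\mathcal E(\hat\pi)\le C\left(\frac{2^{(1+\eta)J}\log(2T)}T+2^{-2(\alpha-\eta)J}\right).$$
Taking $2^J$ of order $T^{1/(2\alpha+1)}$ and $\eta$ sufficiently small completes the proof. ∎
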